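# The Peak-Load Transition in Block-Structured Supermarket Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the supermarket model, each customer samples $d\ge2$ of $N$ servers and joins the shortest sampled queue. With Poisson input and exponential service times, the limiting stationary queue length has a doubly exponential tail, and the longest queue has length $\ln\ln N/\ln d+O(1)$. Li and Lui asserted that the same tail holds for Markovian arrival processes (MAPs) and phase-type (PH) service times whenever the mean load is below one.

This paper shows that the answer depends on the *peak* load $\rho^*$ of the slow environment of the MAP. We assume that this environment is irreducible and that the mean load lies in $(0,1)$. For every PH distribution we prove the following. (1) The mean-field limit is a system of differential vector equations driven by the environment. (2) As $N\to\infty$, the lower and upper limits of the stationary probability of at least $k$ customers at a server are $\exp(-\Theta(d^k))$ if $\rho^*<1$, $\exp(-\Theta(\beta^k))$ if $\rho^*=1$, and $\Theta(e^{-\theta k})$ if $\rho^*>1$, with explicit $\beta<d$ and $\theta$. (3) In each regime the longest stationary queue is determined up to a tight additive error. For $\rho^*>1$ it is $(1/\ln d+1/\theta)\ln\ln N+O_P(1)$. No asymptotic independence is assumed.

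## 1 Introduction

The supermarket model is the basic model of randomized load balancing. For Poisson input and exponential service times at load $\rho<1$, Vvedenskaya et al. [18] and Mitzenmacher [15] found the limiting stationary tail $\rho^{(d^k-1)/(d-1)}$. Luczak and McDiarmid [14] showed that the longest queue is $\ln\ln N/\ln d+O(1)$ and is concentrated on two values.

For Poisson input and non-exponential service times, Bramson et al. [8] obtained the tail $\exp(-d^{(1+o(1))k})$ for light-tailed service, and slower decay for power laws. They assume an independence ansatz, which they proved in [7] for decreasing hazard rates and for small loads. Van Houdt [17] proved global attraction for hyperexponential service. Aghajani and Ramanan [2] derived the hydrodynamic limit on bounded time intervals. Agarwal and Ramanan [1] proved doubly exponential decay of its invariant states under a tail condition on the service time.

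Less is known when the rates fluctuate. Atar et al. [4] and Hurtado-Lange and Grosof [9] proved state space collapse for time-varying and for Markov-modulated systems with a fixed number of servers. Kalimulina [11] treats Poisson input at load $1-1/N$ with fast independent service environments; there a mixture of doubly exponential profiles produces an exponential tail. For balls and bins with random deletions, Berenbrink et al. [6] compare the maximum load with the highest past average load.

The closest work is that of Li and Lui [12], whose model we use. Their Theorems 5 and 8 state that, for MAP inputs and PH service times with $\rho<1$, the stationary laws concentrate at a fixed point with tail $\rho^{(d^k-1)/(d-1)}$. This is not correct in that generality. Their equations evaluate the nonlinear routing term at a vector averaged over the input phase. That phase is common to all servers, and its slow fluctuations survive as $N\to\infty$.

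We replace those statements by three results. They hold for all $d\ge2$ and all PH distributions, provided the slow environment is irreducible and $0<\rho<1$. The first is a random mean-field limit, valid over times of order $\ln N$. The second and third give the stationary tail and the longest queue:

| Peak load | Limiting tail at level $k$ | Longest queue, up to $O_P(1)$ |
|---|---|---|
| $\rho^*<1$ | $\exp(-\Theta(d^k))$ | $\ln\ln N/\ln d$ |
| $\rho^*=1$ | $\exp(-\Theta(\beta^k))$ | $\ln\ln N/\ln d+\gamma^{-1}\ln\ln\ln N$ |
| $\rho^*>1$ | $\Theta(e^{-\theta k})$ | $(1/\ln d+1/\theta)\ln\ln N$ |

The constants are defined in Section 2.3. For exponential service, $\gamma=\ln d$ and $\beta=\sqrt d$. The first row extends the Poisson picture. The other two rows are the main content of the paper and, to our knowledge, are new.

Several tools come from earlier work. We adapt the two-sided exponential potential of Peres et al. [16] and the layered induction of Azar et al. [5] and [14]. We also use the aggregation of two-time-scale Markov chains [19] and the construction of Loynes [13].

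Section 2 describes the model, Section 3 proves stability, and Section 4 gives the mean-field limit. Section 5 reduces the limiting equations to one scalar quantity. Section 6 treats the tail, Section 7 treats the longest queue and two examples, and Section 8 concludes. Three appendices contain the proofs of Theorems 2 and 4.

## 2 Description of the Model

We first separate the two time scales of the input, and then describe the servers and define the constants in our results. The symbol $\mathbf 1$ denotes a column of ones.

### 2.1 The two time scales of the MAP

Let $\mathbb C$ be a Markov generator and $D$ a nonnegative matrix, both of order $m_A$. Put $F=D-\operatorname{diag}(D\mathbf 1)$, and let $\mathbb C+F$ be irreducible. As in [12], the input of the $N$th system is the MAP with descriptor
$$(\mathbb C-N\operatorname{diag}(D\mathbf 1),\ ND).$$
Its phase $\iota_N(t)$ moves from $i$ to $j\ne i$ without an arrival at rate $\mathbb C_{ij}$, and from $i$ to $j$ with an arrival at rate $ND_{ij}$. The phase therefore has generator $\mathbb C+NF$.

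Index the closed communicating classes of $F$ by $a$. Let $\Omega$ be the matrix whose rows are their stationary vectors $\omega_a$. Let $H_{ia}$ be the probability that the chain $F$, started at $i$, is absorbed in class $a$. Then $e^{tF}\to\Pi=H\Omega$ exponentially fast, $FH=0$, and the range of $F$ is the kernel of $\Pi$.

The *slow environment* is the Markov chain $J$ on the classes with generator and arrival rates
$$\Gamma=\Omega\mathbb CH,\qquad \boldsymbol\lambda=(\lambda_a)=\Omega D\mathbf 1 .$$
If $D$ is diagonal, the input is a Markov-modulated Poisson process, $\Gamma=\mathbb C$ and $\lambda_a=D_{aa}$.

### 2.2 The queueing model

**Service times:** They are i.i.d. of phase type $(\alpha,T)$, where $\alpha$ is a probability vector and $T^0=-T\mathbf 1$. We choose the time unit so that their mean is one. Their Laplace transform is $\hat g(z)=\alpha(zI-T)^{-1}T^0$.

**Routing and discipline:** Each customer samples $d\ge2$ of the $N$ servers independently and uniformly. It joins a shortest sampled queue, with ties broken at random. Every server works in FCFS order.

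**Standing assumption:** The generator $\Gamma$ is irreducible, with stationary vector $p$, and the mean load $\rho=p\boldsymbol\lambda$ lies in $(0,1)$.

The *peak load* is $\rho^*=\max_a\lambda_a$.

**Remark 1.** Irreducibility of $\Gamma$ is automatic if $F$ has a single closed class or has no transient phases. In particular, it holds when $D$ is irreducible or diagonal.

### 2.3 The decay constants

Let $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$, and let $\chi(z)$ be the Perron eigenvalue of $\Gamma+z(\Lambda-I)$. This function is convex, with $\chi(0)=0$ and $\chi'(0)=\rho-1<0$. If $\rho^*>1$, it tends to infinity, so there is a unique $\theta>0$ with
$$\chi(\theta)=0 .$$
This is the classical decay rate of a fluid queue with input rate $\lambda_J$ and unit capacity; see Anick et al. [3].

The function $w\mapsto\hat g(d(1-w))$ is a strictly convex probability generating function with mean $d>1$, and it is positive at $0$. Let $\sigma$ be its unique fixed point in $(0,1)$. Define $\gamma$ and $\beta$ by
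$$\gamma=\ln\frac1\sigma,\qquad \frac1{\ln\beta}=\frac1{\ln d}+\frac1\gamma .$$

Throughout, $c$ and $C$ are positive constants that depend only on the model and may change from line to line.

## 3 The Fraction Vector and Stability

This section introduces the state descriptor and proves a moment bound that is uniform in $N$.

A server is in state $0$ when it is empty, and in state $(q,j)$ when it has $q\ge1$ customers and service phase $j$. Let $Q$ be the queue length as a function of this state. For a probability measure $x$ on the server states, write $x_0=x(0)$ and
$$u_k=\Big(\sum_{q\ge k}x(q,j)\Big)_j,\qquad s_k=u_k\mathbf 1\qquad(k\ge1),$$
with $s_k=1$ for $k\le0$. The metric $\|x-x'\|=\sup_k|u_k-u_k'|$ induces weak convergence. We write $\langle\cdot\rangle$ for integration under $x$; inside these brackets, $Q_1,\dots,Q_d$ are independent copies of $Q$. The empirical measure of the $N$ servers is $X^{(N)}(t)$, and its tail fractions are $s_k^{(N)}(t)$.

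When the empirical measure is $x$, an arrival joins a given server of length $q$ with probability $L_q/N$, where
$$L_q=\sum_{i=0}^{d-1}s_q^is_{q+1}^{d-1-i}\le ds_q,\qquad \langle L_Qf(Q)\rangle=\langle f(\min_iQ_i)\rangle .$$
The arrival and service operators of one server are
$$\mathcal Af(q,j)=f(q+1,j)-f(q,j),\qquad \mathcal Af(0)=\sum_j\alpha_jf(1,j)-f(0),$$
$$\mathcal Bf(q,j)=\sum_lT_{jl}f(q,l)+T^0_j\sum_l\alpha_lf(q-1,l),\qquad \mathcal Bf(0)=0,$$
where $f(0,l)=f(0)$.

The expected remaining work is $W(0)=0$ and $W(q,j)=q-1+((-T)^{-1}\mathbf 1)_j$. It satisfies
$$\mathcal AW=1,\qquad \mathcal BW=-1_{\{Q\ge1\}},\qquad |W-Q|\le b$$
for a constant $b$. The jumps of $W$ are bounded and $e^{zW}=(1+O(|z|))e^{zQ}$. Hence Taylor's formula gives, uniformly in $|z|\le1$ and in $x$ with $\langle e^{zQ}\rangle<\infty$,
$$\langle L_Q\mathcal Ae^{zW}\rangle=(z\kappa_z+O(z^2))\langle e^{zW}\rangle,\qquad
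\langle\mathcal Be^{zW}\rangle=(-z+O(z^2))\langle e^{zW}\rangle+zx_0. \tag{1}$$
Here $\kappa_z=\langle e^{z\min_iQ_i}\rangle/\langle e^{zQ}\rangle$, and $\kappa_z\le1\le\kappa_{-z}\le d$ for $z>0$.

We fix $\eta\in(0,1]$ small enough for the proofs of Theorem 1 and Lemma 1. If $\rho^*>1$, we also require $\eta\le\theta/3$.

**Theorem 1.** *For all large $N$, the system has a unique stationary distribution. Under it, the empirical measure satisfies $E\langle e^{\eta W}\rangle\le C$.*

**Proof:** Choose $\bar\phi$ with $\Gamma\bar\phi=\rho\mathbf 1-\boldsymbol\lambda$, and put $v=D\mathbf 1+\mathbb CH\bar\phi$. Then $\Pi v=\rho\mathbf 1$, so $F\psi=\rho\mathbf 1-v$ has a solution $\psi$. The bounded vectors $\phi_N=H\bar\phi+\psi/N$ satisfy
$$(\mathbb C+NF)\phi_N+D\mathbf 1=\rho\mathbf 1+O(1/N).$$
For small $\eta$, the entries of $g=\mathbf 1+\eta\phi_N$ lie in $[1/2,2]$. Put $M=\langle e^{\eta W}\rangle$. By (1), the drift of $g_{\iota_N}M$ in phase $i$ is
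$$M((\mathbb C+NF)g)_i+(Dg)_i\langle L_Q\mathcal Ae^{\eta W}\rangle+g_i\langle\mathcal Be^{\eta W}\rangle
\le\eta M(\rho-1+C\eta+C/N)+2\eta,$$
with $C$ independent of $\eta$. For small $\eta$ and large $N$, this is at most $2\eta-\eta(1-\rho)M/2$.

The level sets of $M$ are finite, and the empty system in phase $1$ is accessible from every state. Foster's criterion and its moment bound give the result. ∎

## 4 Differential Vector Equations in a Random Environment

We now set up the limiting equations and connect them with the stationary $N$-server system.

For a step function $\lambda(t)$ with values in $[0,\rho^*]$, consider
$$\dot u_k=\lambda(t)G_k(x)+u_kT+u_{k+1}T^0\alpha,\qquad k\ge1, \tag{2}$$
where $G_1=(1-s_1^d)\alpha$ and $G_k=L_{k-1}(u_{k-1}-u_k)$ for $k\ge2$. This is the forward equation of one server with generator $\lambda(t)L_Q\mathcal A+\mathcal B$. The rates are bounded and Lipschitz in $x$. Picard iteration therefore gives a unique global solution in the probability measures, continuous in $x(0)$.

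The growth of this server's queue is dominated by a Poisson process. So the condition $\langle e^{\eta Q}\rangle<\infty$ is preserved in time. Under this condition, $\langle f\rangle$ is piecewise $C^1$ whenever $|f|\le Ce^{\eta Q}$, and
$$\frac{d}{dt}\langle f\rangle=\lambda\langle L_Q\mathcal Af\rangle+\langle\mathcal Bf\rangle. \tag{3}$$
In particular, the mean work $V=\langle W\rangle$ satisfies
$$\dot V=\lambda-1+x_0. \tag{4}$$
With $\lambda(t)=\lambda_{J(t)}$, the pair $(J(t),x(t))$ is a Markov process, which we call the *limiting process*.

**Theorem 2.** *There is $\varepsilon_0>0$ with the following property. Suppose that the expected initial number of customers per server is bounded in $N$. Then the $N$th system can be coupled with a limiting process, for which $x(0)=X^{(N)}(0)$ and $J(0)$ is drawn from row $\iota_N(0)$ of $H$, so that*
$$P\Big(\sup_{t\le\varepsilon_0\ln N}\|X^{(N)}(t)-x(t)\|>N^{-1/4}\Big)\to0 .$$
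*Moreover, $P(\iota_N(t)\in J(t))\to1$ for each fixed $t>0$.*

**Proof:** The proof is given in Appendix A. ∎

Let $\varphi_N$ be the law of $(J(0),X^{(N)}(0))$ when the $N$th system is stationary.

**Theorem 3.** *The sequence $\{\varphi_N\}$ is tight. Every limit point $\varphi$ is invariant for the limiting process and satisfies $E_\varphi\langle e^{\eta W}\rangle\le C$ and $E_\varphi s_1=\rho$. If the $\lambda_a$ are not all equal, then $\operatorname{Var}_\varphi(s_k)>0$ for some $k$, so two stationary queues are not asymptotically independent.*

**Proof:** The sets $\{\langle e^{\eta W}\rangle\le K\}$ are compact. Theorem 1 and Fatou's lemma give tightness and the moment bound.

Let $\mathbf T(t)$ be the semigroup of the limiting process, and let $f$ be bounded and Lipschitz. Then $\mathbf T(t)f$ is bounded and continuous. By stationarity and Theorem 2,
$$\int f\,d\varphi_N=E\sum_aH_{\iota_N(t),a}f(a,X^{(N)}(t))=\int\mathbf T(t)f\,d\varphi_N+o(1).$$
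Thus $\varphi$ is invariant.

Under $\varphi$, the variable $(V(t)-V(0))/t$ is bounded and tends to zero in probability. By (4) its mean is $\rho-E_\varphi s_1$, which is therefore zero.

Suppose that every $s_k$ is deterministic. Then $\langle Q\rangle$ is constant in time, and (3) gives $\lambda_{J(t)}=u_1(t)T^0$ for almost all $t$. The right side is continuous, so all the $\lambda_a$ are equal. Finally, by exchangeability, $\operatorname{Var}_\varphi(s_k)$ is the subsequential limit of the covariance of the events that two given servers have at least $k$ customers. ∎

## 5 The Height of a Solution

This section shows that one scalar controls the solutions of (2) from above and below, and then estimates that scalar. All solutions considered satisfy $\langle e^{\eta Q}\rangle<\infty$.

Define
$$Y=\frac1\eta\ln\langle e^{\eta W}\rangle,\qquad Z=-\frac1\eta\ln\langle e^{-\eta W}\rangle,\qquad R=Y-Z,\qquad S=Y+4R=Z+5R .$$
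We call $R$ the *spread* and $S$ the *height*. Jensen's and Markov's inequalities give
$$0\le Z\le V\le Y\le S\le5Y,\qquad s_k\le e^{\eta(Y+b-k)},\qquad \langle1_{\{Q\le l\}}\rangle\le e^{\eta(l+b-Z)}. \tag{5}$$
The coefficient $4$ makes a large spread force $S$ downwards at every arrival rate, including zero and rates above one. Put $R_0=2b+\eta^{-1}\ln4$.

**Lemma 1.** *We have $|\dot S|\le C$. Whenever $R\ge R_0$,*
$$\dot R\le\frac1{18}-\frac\lambda4,\qquad \dot S\le-\frac12. \tag{6}$$
*Consequently,*
$$S(t)\le\max\Big\{S(0)-\frac t2,\ \max_{0\le v\le t}\Big[V(v)+5R_0-\frac{t-v}2\Big]\Big\}. \tag{7}$$
*Moreover, there is an integer $k_0$, depending only on the model, such that if $S$ first reaches an integer $y>S(0)$ at time $\tau$, then $s_{y-k_0}(\tau)\ge1/2$.*

**Proof:** By (1) and (3),
$$\dot Y=\lambda\kappa_\eta-1+x_0e^{-\eta Y}+O(\eta),\qquad \dot Z=\lambda\kappa_{-\eta}-1+x_0e^{\eta Z}+O(\eta).$$
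We take $\eta$ so small that both errors are at most $1/36$ in absolute value. Since $x_0\le e^{-\eta Z}$, both derivatives are bounded.

Let $R\ge R_0$, and let $m$ be a median of $Q$. Then $\langle e^{\eta Q}\rangle\langle e^{-\eta Q}\rangle\ge4$, so one of the following cases occurs.

**Case one:** $\langle e^{\eta Q}\rangle\ge2e^{\eta m}$. Restricting a nonnegative integrand to $\{Q_2\le m\}$ gives
$$\langle e^{\eta Q_1}-e^{\eta\min_iQ_i}\rangle\ge\tfrac12\big(\langle e^{\eta Q}\rangle-e^{\eta m}\big),$$
so $\kappa_\eta\le3/4$.

**Case two:** $\langle e^{-\eta Q}\rangle\ge2e^{-\eta m}$. Restricting to $\{Q_2\ge m\}$ gives
$$\langle e^{-\eta\min_iQ_i}-e^{-\eta Q_2}\rangle\ge\tfrac12\big(\langle e^{-\eta Q}\rangle-e^{-\eta m}\big),$$
so $\kappa_{-\eta}\ge5/4$.

In both cases $\kappa_{-\eta}-\kappa_\eta\ge1/4$, which proves the bound on $\dot R$. Since $Y\ge R_0$, we also have $\dot Y\le\lambda-1+1/4+1/36$. Adding $4\dot R$ proves (6).

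When $R\le R_0$, we have $S\le V+5R_0$. Integrating (6) from the last such time before $t$, or from $0$ if there is none, gives (7).

At the first passage time $\tau$ we must have $R(\tau)\le R_0$, since otherwise $S$ would be decreasing near $\tau$. Hence $Z(\tau)\ge y-5R_0$, and (5) gives the last assertion. ∎

The next two lemmas describe the levels above the height. A level $j$ steps higher carries mass about $e^{-d^j}$ and keeps it for a time of order $d^j$.

**Lemma 2.** *There is an integer $k_1$, depending only on the model, such that if $y\ge0$ is an integer and $S\le y$ on $[0,t]$, then*
$$s_{y+k_1+j}(t)\le e^{-d^j}+e^{-ct},\qquad j\ge0 .$$

**Proof:** For small $\zeta>0$, the vector $\phi=(-\zeta I-T)^{-1}T^0$ of exponential moments of the residual service time satisfies $\phi\ge\mathbf 1$ and $w:=\alpha\phi\le e^\eta$. For $k\ge1$, put $g_k(q,j)=w^{q-k}\phi_j1_{\{q\ge k\}}$, $g_k(0)=0$ and $v_k=\langle g_k\rangle$.

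Since $T\phi+T^0=-\zeta\phi$, we have $\mathcal Bg_k\le-\zeta g_k$. For $k\ge2$, we have $\mathcal Ag_k=(w-1)g_k+\phi_j1_{\{q=k-1\}}$. Hence, on $[0,t]$,
$$\dot v_k\le(-\zeta+C_2s_k)v_k+C_2s_{k-1}^d\quad(k\ge2),\qquad s_k\le v_k\le Ce^{\eta(y-k)}\quad(k\ge1).$$

Choose $A\in(0,1]$ with $C_2A\le\zeta/2$ and $C_2(2A)^{d-1}\le\zeta/4$. Then choose $k_1\ge1$ so that $v_k\le A/e$ on $[0,t]$ for all $k\ge y+k_1$. For $k>y+k_1$ we obtain
$$\dot v_k\le-\tfrac\zeta2v_k+C_2v_{k-1}^d .$$
The functions $\bar v_j(r)=A(e^{-d^j}+e^{-\zeta r/4})$ satisfy
$$\dot{\bar v}_j+\tfrac\zeta2\bar v_j\ge\tfrac\zeta4\bar v_j\ge C_2\bar v_{j-1}^d .$$
Also $v_{y+k_1}\le\bar v_0$ on $[0,t]$, and $v_{y+k_1+j}(0)\le\bar v_j(0)$. Induction on $j$ gives $v_{y+k_1+j}\le\bar v_j$ on $[0,t]$. ∎

**Lemma 3.** *Let $C_0=\rho^*+\max_jT_j^0$. If $\int_0^r\lambda(v)\,dv\ge1$, then for all $l,j\ge0$ and $t\ge r$,*
$$s_{l+j}(t)\ge e^{-C_0t}\Big(\tfrac14e^{-2C_0r}s_l(0)\Big)^{d^j}.$$

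**Proof:** Equation (2) gives $\dot s_k\ge\lambda s_{k-1}^d-C_0s_k$ for $k\ge1$. Let $t_j$ be the first time at which $\int_0^{t_j}\lambda=1-2^{-j}$, and put $m_j=\min_{[t_j,r]}s_{l+j}$. Then $m_0\ge e^{-C_0r}s_l(0)$. Keeping only the input during $[t_{j-1},t_j]$, we get
$$m_j\ge e^{-C_0r}2^{-j}m_{j-1}^d .$$
Since $\sum_{i\ge1}d^{-i}\le1$ and $\sum_{i\ge1}id^{-i}\le2$, iteration gives $m_j\ge(e^{-2C_0r}s_l(0)/4)^{d^j}$. Finally, $s_{l+j}(t)\ge e^{-C_0t}m_j$. ∎

It remains to estimate the height of the limiting process. Put
$$h(t)=\begin{cases}0,&\rho^*<1,\\ \gamma^{-1}\ln\ln t,&\rho^*=1,\\ \theta^{-1}\ln t,&\rho^*>1.\end{cases}$$

**Theorem 4.** *(1) The following bounds hold for $y\ge0$ under every limit point $\varphi$, with constants independent of $\varphi$:*
$$\begin{array}{ll}S\le C\ \text{ a.s.}&\text{if }\rho^*<1,\\ P(S\ge y)\le C\exp(-ce^{\gamma y})&\text{if }\rho^*=1,\\ ce^{-\theta y}\le P(V\ge y)\le P(S\ge y)\le Ce^{-\theta y}&\text{if }\rho^*>1.\end{array}$$

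*(2) For all $y_0,\delta>0$ there is $K$ such that, for all large $t$ and all initial states with $S(0)\le y_0$,*
$$P\Big(\big|\max_{[0,t]}S-h(t)\big|>K\Big)\le\delta .$$

*(3) Let $\rho^*=1$. There is $C_1$ such that, if $y\ge1$ and $\lambda=1$ on an interval of length $C_1e^{\gamma y}$, then $S\ge y$ somewhere in that interval.*

**Proof:** Appendix B treats $\rho^*\le1$, and Appendix C treats $\rho^*>1$. ∎

## 6 The Stationary Tail

We first determine the tail for all PH distributions, and then refine the result for exponential service.

### 6.1 The three regimes

Let $\pi_k^{(N)}$ be the stationary probability that a given server has at least $k$ customers. Put $\underline\pi_k=\liminf_N\pi_k^{(N)}$ and $\overline\pi_k=\limsup_N\pi_k^{(N)}$.

**Theorem 5.** *Let $d\ge2$, let $\Gamma$ be irreducible, and let $0<\rho<1$. For every PH service distribution there are $c,C>0$ such that, for all $k\ge1$,*
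$$\begin{array}{ll}\exp(-Cd^k)\le\underline\pi_k\le\overline\pi_k\le\exp(-cd^k)&\text{if }\rho^*<1,\\[2pt] \exp(-C\beta^k)\le\underline\pi_k\le\overline\pi_k\le\exp(-c\beta^k)&\text{if }\rho^*=1,\\[2pt] ce^{-\theta k}\le\underline\pi_k\le\overline\pi_k\le Ce^{-\theta k}&\text{if }\rho^*>1.\end{array}$$

**Proof:** We have $\pi_k^{(N)}=\int s_k\,d\varphi_N$. It therefore suffices to bound $\pi_k=E_\varphi s_k$ uniformly over the limit points $\varphi$. Since $\pi_k$ is nonincreasing and $\pi_1=\rho<1$, we need only consider large $k$.

Run the limiting process in stationarity on the whole time axis. As $S$ is Lipschitz, a union bound over integer times gives
$$P\big(\max_{[0,t]}S>y\big)\le(t+1)P(S\ge y-C). \tag{8}$$

**Case one: $\rho^*<1$.** The height is bounded. Lemma 2 with $t\to\infty$ gives the upper bound. For the lower bound, choose $r$ with $P(\int_0^r\lambda_J\ge1)\ge1/2$, and apply Lemma 3 with $l=0$ and $t=r$.

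**Case two: $\rho^*=1$.** Put
$$y=\Big\lfloor\frac{k\ln d}{\gamma+\ln d}\Big\rfloor,\qquad t=C_1e^{\gamma y}.$$
Each of $e^{\gamma y}$, $d^{k-y}$ and $t$ is of exact order $\beta^k$. Lemma 2, (8) and Theorem 4(1) give
$$\pi_k\le C(t+1)\exp(-ce^{\gamma y})+\exp(-d^{k-y-k_1})+e^{-ct},$$
which is the upper bound.

For large $k$, the height $S(0)$ is so far below $y$, with probability at least $1/2$, that $S<y$ on $[0,1]$ for every path of $J$. Given the state at time $0$, the environment stays in a class with $\lambda_a=1$ throughout $[1,t+2]$ with probability at least $ce^{-Ct}$.

On these two events, Theorem 4(3) shows that $S$ first reaches $y$ at a time $\tau\in[1,t+1]$. By Lemma 1, $s_{y-k_0}(\tau)\ge1/2$. Lemma 3, started at $\tau$ with $r=1$, gives
$$s_k(t+2)\ge\exp(-Ct-Cd^{k-y}).$$
Taking expectations proves the lower bound.

**Case three: $\rho^*>1$.** For $j\ge0$, let
$$E_j=\Big\{\max_{[-d^j,0]}S\le k-k_1-j\Big\}.$$
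These events decrease and are eventually empty. By Lemma 2, $s_k(0)\le2e^{-cd^j}$ on $E_j$. By (8) and Theorem 4(1), $P(E_j^c)\le Cd^je^{-\theta(k-j)}$. Therefore
$$\pi_k\le P(E_0^c)+\sum_{j\ge0}2e^{-cd^j}P(E_{j+1}^c)\le Ce^{-\theta k}.$$

Conversely, $\sum_{l>k}s_l=\langle(Q-k)^+\rangle\ge(V-b-k)^+$. Theorem 4(1) then gives $\sum_{l>k}\pi_l\ge ce^{-\theta k}$. Using the upper bound just proved,
$$n\pi_k\ge\sum_{l=k+1}^{k+n}\pi_l\ge(c-Ce^{-\theta n})e^{-\theta k}.$$
A large fixed $n$ gives the lower bound. ∎

**Remark 2.** The tail is doubly exponential if and only if $\rho^*\le1$. For $\rho^*>1$, its decay rate is the same for all $d\ge2$ and depends on the service distribution only through its mean.

### 6.2 Exponential service times

For exponential service the limit point is unique. When $\rho^*<1$, the formula of [12] holds on the logarithmic scale once the mean load is replaced by the peak load.

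**Theorem 6.** *Under the standing assumption, let the service times be exponential. Then $\varphi_N$ converges, so $\pi_k=\lim_N\pi_k^{(N)}$ exists. If also $\rho^*<1$, then*
$$\pi_k\le s_k^*:=(\rho^*)^{(d^k-1)/(d-1)},\qquad \lim_{k\to\infty}\frac{\ln\pi_k}{\ln s_k^*}=1 .$$

**Proof:** Equation (2) becomes
$$\dot s_k=\lambda(s_{k-1}^d-s_k^d)-(s_k-s_{k+1}). \tag{9}$$
As in [18], solutions are monotone in the initial state and in $\lambda(\cdot)$. Indeed, if $\lambda\le\lambda'$, the derivative of $(s_k-s_k')^+$ is at most $C\sup_l(s_l-s_l')^+$, and Gronwall's inequality applies.

Let $(J,s)$ be stationary under a limit point. Start (9) from the empty state at time $-n$, with the same $J$. As $n\to\infty$, these solutions increase to a stationary solution $\underline s\le s$ that is a function of $J$ alone. The argument of Theorem 3 gives $E\underline s_1=\rho=Es_1$, so $\underline s_1=s_1$ at all times. Equation (9) determines $s_{k+1}$ from $s_{k-1}$ and $s_k$. Hence $s=\underline s$, and the limit point is unique.

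Now let $\rho^*<1$. The vector $s^*$ is a constant solution for $\lambda\equiv\rho^*$, so $s\le s^*$. The preceding argument, applied to this constant rate, shows that the solution started from the empty state increases to $s^*$. Thus, for each $l$, a sufficiently long stay of $J$ in a peak class forces $s_l\ge s_l^*/2$.

Prolong that stay by $1/\rho^*$ and apply Lemma 3. This gives $\pi_{l+j}\ge c_l(cs_l^*)^{d^j}$, where $c_l>0$ and $c$ does not depend on $l$. Therefore
$$\limsup_{k\to\infty}d^{-k}\ln(1/\pi_k)\le d^{-l}\ln\big(1/(cs_l^*)\big).$$
As $l\to\infty$, the right side tends to $\ln(1/\rho^*)/(d-1)$. ∎

## 7 Performance of the Finite System

This section determines the longest queue in the $N$-server system and evaluates the constants in two examples.

### 7.1 The longest queue

Let $M_N$ be the largest of the $N$ queue lengths in stationarity. We write $O_P(1)$ for a tight sequence of random variables.

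**Theorem 7.** *Let $d\ge2$, let $\Gamma$ be irreducible, and let $0<\rho<1$. For every PH service distribution,*
$$M_N=\frac{\ln\ln N}{\ln d}+O_P(1)+\begin{cases}0,&\rho^*<1,\\ \gamma^{-1}\ln\ln\ln N,&\rho^*=1,\\ \theta^{-1}\ln\ln N,&\rho^*>1.\end{cases}$$

**Proof:** Put $\ell_N=\ln\ln N/\ln d$. We must show that $M_N-\ell_N-h(\ln N)$ is tight. For fixed $\varepsilon>0$, we have $h(\varepsilon\ln N)=h(\ln N)+O(1)$. By Theorem 1 and (5), the height of $X^{(N)}(0)$ is tight. So Theorem 4(2) applies to the limiting process of Theorem 2. Fix $\delta>0$; the $O(1)$ terms below may depend on $\delta$.

**Step one: few servers are above the claimed level.** Let $t=\varepsilon_0\ln N$. There is an integer $y=h(t)+O(1)$ such that $S\le y$ on $[0,t]$ with probability at least $1-\delta$. Put $k=y+k_1+\lceil\ell_N\rceil$. By Lemma 2 and Theorem 2, with probability at least $1-\delta-o(1)$,
$$s_k^{(N)}\le N^{-1}+e^{-ct/2}+N^{-1/4}\le N^{-c_1}\quad\text{on }[t/2,t].$$
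Here $c_1>0$ does not depend on $\delta$. Fix $K$ and cover $[0,K\ln N]$ by $\lceil2K/\varepsilon_0\rceil$ translates of $[t/2,t]$. By stationarity,
$$s_k^{(N)}\le N^{-c_1}\quad\text{on }[0,K\ln N] \tag{10}$$
with probability at least $1-\lceil2K/\varepsilon_0\rceil\delta-o(1)$.

**Step two: no server is far above that level.** For a given server, count the arrivals in $[0,K\ln N]$ that find at least $k$ customers there while $s_k^{(N)}\le N^{-c_1}$. Their intensity is at most $CN^{-c_1}$. Fix an integer $m>1/c_1$. The probability of at least $m$ such arrivals is at most
$$(CKN^{-c_1}\ln N)^m=o(1/N).$$

By Theorem 1 and a union bound, all queues at time $0$ have at most $n=\lceil2\eta^{-1}\ln N+b\rceil$ customers, with probability $1-o(1)$. Full and residual service times have uniformly bounded exponential moments. By Chernoff's bound we can choose $K$, independently of $\delta$, so that the next $n+m$ service times of a given server sum to less than $K\ln N$, except with probability $o(1/N)$.

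Assume (10), and assume that none of these exceptional events occurs at any server. A server with at least $k$ customers throughout $[0,K\ln N]$ would complete $n+m$ services while having fewer than $n+m$ customers to serve. So every server is below $k$ at some time, and it then has at most $k+m$ customers at time $K\ln N$. Since $\delta$ is arbitrary, the upper bound follows.

**Step three: some server reaches the claimed level.** Take $t=\varepsilon\ln N$, where $\varepsilon\le\varepsilon_0$ and $C_0\varepsilon\le1/10$. If $\rho^*<1$, put $l=0$ and $\tau=0$. Otherwise, Theorem 4(2) provides an integer $y=h(t/2)-O(1)$, tending to infinity, such that with probability at least $1-\delta$ the height starts below $y$ and first reaches it at a time $\tau\le t/2$. In this case put $l=y-k_0$. In both cases $s_l(\tau)\ge1/2$.

By the strong Markov property and $\rho>0$, there is $r=r(\delta)$ such that $\int_\tau^{\tau+r}\lambda_J\ge1$ with conditional probability at least $1-\delta$. For large $N$, Lemma 3 then gives
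$$s_{l+j}(t)\ge N^{-1/10}\big(e^{-2C_0r}/8\big)^{d^j}\ge N^{-1/5}$$
for an integer $j=\ell_N-O(1)$. This exceeds the error $N^{-1/4}$ in Theorem 2. Hence $s_{l+j}^{(N)}(t)>0$ with probability at least $1-2\delta-o(1)$, which is the lower bound. ∎

**Remark 3.** The proof explains the extra term. Among $N$ servers, a few keep their backlog for a time of order $\ln N$. The longest queue therefore records the worst congestion over a period of that length, which is $h(\ln N)+O_P(1)$.

### 7.2 Examples

**Example one: all three regimes in one family.** Example four of [12] has exponential service times and
$$\Gamma=\begin{pmatrix}-5&5\\7&-7\end{pmatrix},\qquad \Lambda=\operatorname{diag}(2\lambda/7,\ 2\lambda),\qquad 0<\lambda<1 .$$
Here $\rho=\lambda$ and $\rho^*=2\lambda$. Theorems 5 and 6 give:

- for $\lambda<1/2$, $\ln\pi_k\sim d^k\ln(2\lambda)/(d-1)$;
- for $\lambda=1/2$, $\pi_k=\exp(-\Theta(d^{k/2}))$;
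- for $\lambda>1/2$, $\pi_k=\Theta(e^{-\theta k})$ with $\theta=\dfrac{84(1-\lambda)}{(7-2\lambda)(2\lambda-1)}$.

Thus the tail $\lambda^{(d^k-1)/(d-1)}$ stated in [12] fails for every $\lambda\in(0,1)$ and every $d\ge2$. For $\lambda=0.9$ and $d=2$, the coefficient of $\ln\ln N$ in $M_N$ is about $1.94$, against $1.44$ for Poisson input.

**Example two: the service distribution at critical peak load.** Let $d=2$ and $\rho^*=1$. Exponential service gives $\sigma=1/2$ and $\beta=\sqrt2$. Erlang service with two phases gives $\sigma(2-\sigma)^2=1$, so $\sigma=(3-\sqrt5)/2$ and $\beta\approx1.496$. In this regime the shape of the service distribution changes the base of the doubly exponential decay.

## 8 Concluding Remarks

For an irreducible slow environment and a mean load in $(0,1)$, the peak load decides both the stationary tail and the longest queue. The proofs use the height of the fraction vector and do not require the differential equations to have an attracting fixed point. We have not addressed the following questions:

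- uniqueness of the limit point $\varphi$ for non-exponential service;
- convergence of $e^{\theta k}\pi_k$, and the limit laws of the centered longest queue;
- reducible $\Gamma$, where the input can have further, slower time scales.

## Appendices

### Appendix A: Proof of Theorem 2

Write $t_N=\varepsilon_0\ln N$, and let $A_N(t)$ be the number of arrivals in $[0,t]$.

**Step one: the environment.** Choose $\nu>\max_i|\mathbb C_{ii}|$. Generate the slow transitions with the matrix $I+\mathbb C/\nu$ at the points $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $\nu$, and put $\tau_0=0$. Between these points the phase has generator $NF$.

Let $a_n$ be the class that absorbs the fast chain started at $\tau_n$, continuing that chain independently beyond $\tau_{n+1}$ if necessary. Put $\tilde J=a_n$ on $[\tau_n,\tau_{n+1})$, and $\Delta_n=\tau_{n+1}-\tau_n$. Given the Poisson points, the past, and $\iota_N(\tau_n)=i$, the probability that $a_n=a$ and $\iota_N(\tau_{n+1}-)=j$ is
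$$(e^{N\Delta_nF})_{ij}H_{ja}=H_{ia}\,\omega_a(j)+O(e^{-cN\Delta_n}).$$

Without the error terms, $(a_n)$ would be a Markov chain with transition matrix $\Omega(I+\mathbb C/\nu)H=I+\Gamma/\nu$. The expected sum of the errors over $\tau_n\le t_N$ is $O((1+t_N)/N)$. Conditionally on the initial state, a maximal coupling therefore gives a chain $J$ with generator $\Gamma$ and the required initial law, such that $J=\tilde J$ on $[0,t_N]$ with probability $1-o(1)$.

Whenever the phase is recurrent for $F$, it lies in the class $\tilde J$. The expected time spent in transient phases before $t_N$ is $O((1+t_N)/N)$. For fixed $t>0$, the phase is transient with probability at most $CEe^{-cN(t-\tau)}\to0$, where $\tau$ is the last $\tau_n$ before $t$. This proves the last assertion of the theorem.

**Step two: the arrival count.** Solve $F\psi_0=H\boldsymbol\lambda-D\mathbf 1$. The process $(A_N+\psi_0(\iota_N))/N$ has drift $(H\boldsymbol\lambda)_{\iota_N}+O(1/N)$. Its jumps have size $O(1/N)$ and total rate $O(N)$. In recurrent phases, $(H\boldsymbol\lambda)_{\iota_N}=\lambda_{\tilde J}$. Doob's inequality and Step one give, with probability $1-o(1)$,
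$$\sup_{t\le t_N}\Big|\frac{A_N(t)}N-\int_0^t\lambda_{J(v)}\,dv\Big|\le N^{-2/5}. \tag{11}$$

**Step three: the fraction vector.** Let $\tilde G_k=u_kT+u_{k+1}T^0\alpha$. In the coordinates $(u_k)$,
$$X^{(N)}(t)=X^{(N)}(0)+\int_0^tG(X^{(N)}(v-))\frac{dA_N(v)}N+\int_0^t\tilde G(X^{(N)}(v))\,dv+\mathcal M(t),$$
where $\mathcal M$ is a martingale. At an arrival, the increment of $u_k$ has conditional second moment at most $Cs_{k-1}^{(N)}/N^2$. Service transitions change $u_k$ by $O(1/N)$ at rate at most $CNs_k^{(N)}$. The expected number of customers per server at time $v$ is at most $C(1+v)$. Hence Doob's inequality gives
$$\sum_kE\sup_{t\le t_N}|\mathcal M_k(t)|^2\le\frac CN\int_0^{t_N}E\sum_{k\ge0}s_k^{(N)}(v)\,dv\le\frac{C(1+t_N)^2}N .$$
In this estimate $C$ may also depend on the bound on the initial mean.

The maps $G$ and $\tilde G$ are bounded and Lipschitz, and $G(x(t))$ is Lipschitz in $t$. Subtract the integral form of (2). Bound the term $\int G(x)\,(dA_N/N-\lambda_J\,dv)$ by integration by parts and (11). With probability $1-o(1)$, the distance $\Delta(t)=\|X^{(N)}(t)-x(t)\|$ then satisfies
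$$\Delta(t)\le N^{-1/3}+C\int_0^t\Delta(v-)\Big(\frac{dA_N(v)}N+dv\Big),\qquad t\le t_N .$$
Gronwall's inequality and (11) give $\Delta(t)\le N^{-1/3}e^{C(1+t_N)}$. For small $\varepsilon_0$ and large $N$, this is at most $N^{-1/4}$. ∎

### Appendix B: Proof of Theorem 4 for $\rho^*\le1$

By (4), only the idle fraction can make $V$ increase. We add bounded correctors to $V$ that replace this fraction by a term of order $\sigma^V$.

**Step one: removing the idle fraction.** For $w\in(0,1)$, define $\zeta_w>0$ by $\hat g(\zeta_w)=w$. Put
$$f_w(0)=1,\qquad f_w(q,j)=w^{q-1}\big((\zeta_wI-T)^{-1}T^0\big)_j .$$
Then $f_w$ is within constant factors of $w^Q$. Direct substitution gives $\mathcal Af_w=-(1-w)f_w$ and $\mathcal Bf_w=\zeta_wf_w1_{\{Q\ge1\}}$. By (3),
$$\frac d{dt}\langle f_w\rangle=[\zeta_w-\lambda d(1-w)]\langle f_w\rangle+\lambda(1-w)\langle(d-L_Q)f_w\rangle-\zeta_wx_0. \tag{12}$$
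We use only $w=\sigma$ and $w=\sqrt\sigma$. Since $1-s_{q+1}\le d-L_q\le d(d-1)(1-s_{q+1})$,
$$c\,\langle w^{\max(Q_1,Q_2)}\rangle\le\langle(d-L_Q)f_w\rangle\le C\langle w^{\max(Q_1,Q_2)}\rangle. \tag{13}$$

Put $m=\langle f_\sigma\rangle$, $n=\langle f_{\sqrt\sigma}\rangle$ and $U_0=V+m/\zeta_\sigma$. Since $\zeta_\sigma=d(1-\sigma)$, equations (4) and (12) give
$$\dot U_0=-(1-\lambda)(1-m)+\frac\lambda d\langle(d-L_Q)f_\sigma\rangle. \tag{14}$$
The last term is at most $Cn^2$, by (13) and $\max(Q_1,Q_2)\ge(Q_1+Q_2)/2$.

**Step two: controlling $n$.** Let $w=\sqrt\sigma$. Strict convexity gives $\hat g(d(1-w))<w$, so $\zeta_w<d(1-w)$. For every real $l$,
$$\langle w^{\max(Q_1,Q_2)}\rangle\le\langle1_{\{Q\le l\}}\rangle\langle w^Q\rangle+w^l .$$
Take $l=Z-l_0$ with a large constant $l_0$. Then (5), (12) and (13) give
$$\dot n\le-cn+d(1-\lambda)n+C\sigma^{Z/2}.$$
By Young's inequality,
$$\frac d{dt}n^2\le-cn^2+2d(1-\lambda)n^2+C\sigma^Z .$$
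For a large constant $K$, the function $U_1=U_0+Kn^2$ therefore satisfies $V\le U_1\le V+C$ and
$$\dot U_1\le-(1-\lambda)(1-m-2dKn^2)+C\sigma^Z. \tag{15}$$
By (5), $m$ and $n$ tend to zero uniformly as $Z\to\infty$.

**Step three: a scalar inequality.** Let $U=\max\{U_1,\ S-5R_0\}$. Then $|U-S|\le C$ and $|\dot U|\le C$. We claim that almost everywhere
$$\dot U\le-\tfrac12(1-\lambda)+C\sigma^U. \tag{16}$$
At almost every time, $\dot U$ is the derivative of a term that attains the maximum.

If $S-5R_0$ attains it, then $Z+5R-5R_0\ge V\ge Z$. So $R\ge R_0$, and (6) gives (16).

If $U_1$ attains it, then $Y+4R-5R_0\le Y+C$. So $R\le C$ and $Z\ge U-C$. Now (15) gives (16) when $U$ exceeds a large constant. Below that constant, (16) follows from $|\dot U|\le C$ after enlarging $C$.

By (16), $\frac d{dt}e^{\gamma U}\le-\frac\gamma2(1-\lambda)e^{\gamma U}+C$. Hence
$$e^{\gamma S(t)}\le Ce^{\gamma S(0)}e^{-\frac\gamma2\int_0^t(1-\lambda)}+C\,\Xi(t),\qquad \Xi(t)=\int_0^te^{-\frac\gamma2\int_v^t(1-\lambda)}\,dv. \tag{17}$$
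The first term tends to zero almost surely, because $\rho<1$.

**Step four: upper bounds.** If $\rho^*<1$, then $\Xi\le C$. Part (2) follows from (17), and part (1) follows by letting $t\to\infty$.

Let $\rho^*=1$, and first let $J$ be stationary. Reverse it from time $t$, and kill the reversed chain at rate $\gamma(1-\lambda_a)/2$ in class $a$. This rate is positive in some class, so the lifetime is of phase type. Its conditional mean given the path of $J$ is at least $\Xi(t)$. Jensen's inequality gives $\sup_tEe^{c\Xi(t)}\le C$. Dividing by $\min_ap_a$ extends this bound to every initial class.

Part (1) follows from (17) as $t\to\infty$. The upper bound in part (2) follows from (17), a union bound over integer times, and $|\dot S|\le C$.

**Step five: lower bounds.** Suppose that $\lambda=1$ and $S<y$ on $[0,t]$, with $t>6y$. Then $R(0)<y$, and (6) gives $R\le R_0$ on $[6y,t]$. By (5), at least half of the mass of $x$ lies in $\{Q\le Y+C\}$. On $[6y,t]$, equations (13) and (14) therefore give
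$$\dot U_0\ge c\sigma^Y\ge c\sigma^{U_0}.$$
It follows that $c(t-6y)\le e^{\gamma U_0(t)}\le Ce^{\gamma y}$. This proves part (3).

Divide $[0,t]$ into blocks of length $1+\varepsilon\ln t$. Given the past, $J$ spends the final $\varepsilon\ln t$ time units of a block in a peak class with probability at least $ct^{-C\varepsilon}$. For small $\varepsilon$, this happens in some block with probability tending to one. Part (3) then gives $\max_{[0,t]}S\ge\gamma^{-1}\ln\ln t-C$. ∎

### Appendix C: Proof of Theorem 4 for $\rho^*>1$

For a function $\Phi(a,x)$, let $\mathcal G\Phi$ be its derivative along (2) plus $\sum_{a'}\Gamma_{aa'}\Phi(a',x)$. We apply $\mathcal G$ only to locally Lipschitz functions of $(J,V,S)$. Given the initial state, these are bounded on bounded time intervals, so Dynkin's formula holds.

We use the following standard fact:
$$\Phi,f,g\ge0\ \text{ and }\ \mathcal G\Phi\le g-f\quad\Longrightarrow\quad E_\varphi f\le E_\varphi g. \tag{18}$$
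Indeed, Dynkin's formula conditional on the initial state gives $E_\varphi\min(f,n)\le E_\varphi\min(n,\Phi/t)+E_\varphi g$. Let $t\to\infty$ and then $n\to\infty$.

**Step one: Lyapunov functions.** Let $\xi_z>0$ be a right Perron vector of $\Gamma+z(\Lambda-I)$. By (4),
$$\mathcal G(\xi_ze^{zV})=(\chi(z)+zx_0)\,\xi_ze^{zV}. \tag{19}$$
Put $\theta_1=\theta-\eta$, so that $\chi(\theta_1)<0$. For $z\in\{\theta,\theta_1\}$ we have $z\le5(z-\eta)$. Since $x_0\le e^{-\eta Z}$ and $V\le Z+R$,
$$x_0e^{zV}\le e^{(z-\eta)Z+zR}\le e^{(z-\eta)S}. \tag{20}$$
Lemma 1, applied separately to $R\ge R_0$ and $R<R_0$, gives
$$\mathcal Ge^{\theta_1S}\le-\tfrac{\theta_1}2e^{\theta_1S}+Ce^{\theta_1V}.$$
For large $K$, the function $\Phi_1=e^{\theta_1S}+K\xi_{\theta_1}e^{\theta_1V}$ therefore satisfies
$$\mathcal G\Phi_1\le-\tfrac{\theta_1}2e^{\theta_1S}+Ce^{(\theta_1-\eta)S}\le C-\tfrac{\theta_1}4e^{\theta_1S}. \tag{21}$$
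For large $K'$, it follows from (19)–(21) that $\Phi_2=\xi_\theta e^{\theta V}+K'\Phi_1$ satisfies $\mathcal G\Phi_2\le C$. Stopping when $V$ reaches $y$ gives
$$P\big(\max_{[0,t]}V\ge y\big)\le C(\Phi_2(0)+t)e^{-\theta y}.$$
Together with (7), this proves the upper bound in part (2).

**Step two: the stationary upper bound.** By (18), (20) and (21),
$$E_\varphi[x_0e^{\theta V}]\le E_\varphi e^{\theta_1S}\le C .$$
Define
$$\Psi_y=\min\big\{\xi_\theta e^{\theta(V-y)},\ \xi_{\theta_1}e^{\theta_1(V-y)}\big\}.$$
At almost every time, $\mathcal G\Psi_y$ is at most $\mathcal G$ of a term attaining the minimum, because the off-diagonal entries of $\Gamma$ are nonnegative. For $V\ge y+C$, the second term is the smaller one and is at least $c$. Thus (19) gives
$$\mathcal G\Psi_y\le Cx_0e^{\theta(V-y)}-c\,1_{\{V\ge y+C\}} .$$
By (18), $P_\varphi(V\ge y)\le Ce^{-\theta y}$.

Apply (7) on $[-t,0]$ and let $t\to\infty$. Since $V$ is Lipschitz,
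$$P_\varphi(S\ge y)\le\sum_{n\ge0}P_\varphi\big(V(-n)\ge y-C+n/2\big)\le Ce^{-\theta y}.$$

**Step three: lower bounds.** This step is the classical excursion argument for the maximum of a queue; compare Iglehart [10]. Put $B(t)=\int_0^t(\lambda_J-1)$. By (4), $V(t)\ge B(t)-B(v)$ for all $v\le t$. With $\bar\phi$ as in the proof of Theorem 1, both
$$\xi_\theta(J(t))e^{\theta B(t)}\qquad\text{and}\qquad B(t)+(1-\rho)t+\bar\phi(J(t))$$
are martingales.

Fix $l$ with $e^{-\theta l}\max\xi_\theta\le\frac12\min\xi_\theta$, and stop when $B$ leaves $(-l,y)$. By the second martingale, the exit time has mean at most $C$. By the first, $B$ exits at $y$ with probability at least $ce^{-\theta y}$. Both bounds are uniform in $y>0$ and in $J(0)$.

Repeat this trial $n=\lfloor\varepsilon t\rfloor$ times, each time using the increments of $B$ since the previous exit. Markov's inequality for the total duration gives
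$$P\big(\max_{[0,t]}V<y\big)\le C\varepsilon+\exp(-cne^{-\theta y}).$$
Choose $\varepsilon$ small, and then $y=\theta^{-1}\ln t-K$ with $K$ large. This proves the lower bound in part (2).

Finally, in stationarity $V(0)\ge\sup_{t\ge0}\int_{-t}^0(\lambda_J-1)$. The time reversal of $J$ has the same $\rho$ and the same function $\chi$. One trial for the reversed chain gives $P_\varphi(V\ge y)\ge ce^{-\theta y}$. ∎
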